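# Inflated Greedy for Single-Sink Buy-at-Bulk with Vertex Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider non-uniform single-sink buy-at-bulk network design in undirected graphs, where each of $h$ terminals routes its demand to a root along $k$ vertex-disjoint paths. For unit demands, the random inflated greedy algorithm of Charikar and Karagiozova has ratio $O(\log^2 h)$ when $k=1$. For fixed $k\ge2$, Chekuri and Korula proved the much larger bound $2^{O(\sqrt{\log h})}$. We ask whether the algorithm really deteriorates once a second path is required.

We show that the exponent of $\log h$ does not change. For unit demands and concave costs, the expected cost is $O(k^8\log^2h\log\log h)$ times the optimum, even when the algorithm pays for all of its inflated flow. For every $k$, this inflated cost can be $\Omega(\log^2h/\log\log h)$ times the optimum. The analysis also gives a second randomized algorithm, with ratio $O(k^8\log h\log\log h)$ for monotone sub-additive costs and demands within a factor $\mathrm{poly}(h)$ of each other. For unit demands and known $h$, this algorithm works online when the terminals arrive in random order. The main tools are a triangle inequality and a covering lemma for augmentation costs.

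## 1 Introduction

An instance of non-uniform SS-$k$-BUY-AT-BULK consists of an undirected graph $G=(V,E)$, a root $r$, and a set $T\subseteq V-r$ of $h$ terminals with demands $d_t>0$. Each edge $e$ has a non-decreasing sub-additive cost function $f_e$ with $f_e(0)=0$. A solution chooses $k$ internally vertex-disjoint paths from each terminal $t$ to $r$, and sends $d_t$ units along each of them. Its cost is $\sum_e f_e(x_e)$, where $x_e$ is the total flow on $e$. We assume that a solution exists, and write OPT for the minimum cost. Logarithms are to base 2, and $h\ge4$ in asymptotic bounds.

RANDOM-INFLATED-GREEDY is a very simple algorithm for unit demands. It orders the terminals at random, pretends that the $i$th one has demand $h/i$, and routes that demand as cheaply as possible given the earlier choices. We call the cost of the resulting flow the *inflated cost*. It is an upper bound on the cost of sending the true demands along the same paths.

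**Motivation:** Charikar and Karagiozova [3] introduced this algorithm and proved a ratio of $O(\log^2h)$ for a single sink and $k=1$. Chekuri and Korula [6] extended it to every fixed $k$, with ratio $2^{O(\sqrt{\log h})}$. Does the gap between these bounds reflect the behavior of the algorithm?

There is a reason to suspect that it does. When $k=1$, a new terminal can join one earlier terminal and follow its route. When $k\ge2$, it must join $k$ earlier terminals, each of which depends on $k$ others. A few terminals with expensive routes might therefore affect a rapidly growing share of the later ones.

The question also bears on the approximability of the problem. Protected buy-at-bulk was introduced by Antonakopoulos *et al.* [1], who treated two paths and one cable type. Gupta, Krishnaswamy and Ravi [12] handled uniform costs with two edge-disjoint paths. Chekuri and Jain [4] list poly-logarithmic ratios for the remaining cases as open, and they have since obtained one for two vertex-disjoint paths, even with multiple commodities [5]. For $k\ge3$ and non-uniform costs, we know of no published improvement on the bound of [6].

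**Results and Technical Contributions:** All bounds are on expected cost, and the hidden constants do not depend on $k$.

- For unit demands and concave $f_e$, the inflated cost of RANDOM-INFLATED-GREEDY is $O(k^8\log^2h\log\log h)\cdot\mathrm{OPT}$.
- For every $k\ge1$, there are such instances on which the inflated cost is $\Omega(\log^2h/\log\log h)\cdot\mathrm{OPT}$.
- For sub-additive $f_e$, a related algorithm, LABEL-GREEDY, gives an $O(k^8\log(hD)\log\log h)$-approximation. Here $D$ is the ratio of the largest demand to the smallest. For unit demands it can be run online, provided that $h$ is known and the arrival order is uniformly random.

Thus for each fixed $k$, the worst-case ratio of inflated cost to OPT is $\log^2 h$, up to a factor of $O(\log\log h)$ in either direction. For fixed $k$ and $D=\mathrm{poly}(h)$, the third result is within an $O(\log\log h)$ factor of the $O(\log h)$ ratio known for a single path. That ratio is due to Meyerson, Munagala and Plotkin [14], and was recently extended to multiple commodities by Gholami and Hajiaghayi [11]. Our lower bound concerns the inflated cost only; we do not know whether the same paths do better when they carry just the true demands. We have not optimized the dependence on $k$.

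The analysis rests on two facts about the augmentations of Chakraborty, Chuzhoy and Khanna [2]. The first is a triangle inequality. A terminal that joins $k$ others pays for joining them, plus the *maximum* of their route costs rather than the sum. This is not enough by itself, since repeated maxima can still spread a large value. The second fact is a covering lemma that limits this spread over all phases of the algorithm together. For $k=1$ such statements are proved with disjoint metric balls. We use instead a sequence of path-packing linear programs whose dual solutions telescope.

We rely on one structural theorem of Chuzhoy and Khanna [8], stated as Theorem 3. Inflating demands comes from [3], and connecting terminals to a random sample is a standard technique [13]. Lemma 10 is an application of the sampling argument of Clarkson [9] and of Gärtner and Welzl [10].

## 2 Augmentation

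Let $w$ be non-negative edge weights, let $t\ne r$ be a vertex, and let $A\subseteq V-r$. If $t\notin A$, an *augmentation* from $t$ to $A$ is a set $F$ of $k$ paths that start at $t$ and end in $A\cup\{r\}$. No two paths share an edge, or a vertex other than $t$ and $r$, and $r$ occurs only as an endpoint. The *ends* of $F$ are its endpoints in $A$. If $t\in A$, we use the trivial augmentation, which has no edges and has $t$ as its only end.

Let $Cost_w(t,A)$ be the minimum weight of an augmentation from $t$ to $A$. It does not increase as $A$ grows. In particular, $Cost_w(t,\emptyset)$ is the minimum weight of $k$ disjoint paths from $t$ to the root.

These costs are min-cost flow values in the usual split network, all of whose arcs have capacity 1. Each vertex $v\neq r$ becomes an arc $v^-v^+$ of weight 0, and $r^-=r$. Each edge $uv$ with $u\ne r$ gives an arc $u^+v^-$ of weight $w(uv)$, and likewise in the other direction. Each $a\in A$ has $k$ parallel arcs of weight 0 from $a^+$ to $r$. Then $Cost_w(t,A)$ is the minimum cost of a flow of value $k$ from $t^+$ to $r$, whether or not $t\in A$.

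**PROPOSITION 1.**

*(a) Let $t\notin A$. Suppose that a fractional flow from $t$ to $A\cup\{r\}$ has value at least $k-1/2$ and cost $W$. Suppose also that it puts load at most 1 on each edge and on each vertex other than $t$ and $r$. Then $Cost_w(t,A)\le2W$.*

*(b) If $Cost_w(t,A\cup A')<Cost_w(t,A)<\infty$, then $Cost_w(t,A+s)<Cost_w(t,A)$ for some $s\in A'$.*

**PROOF.** (a) Capacities are integral, so a flow of value $k$ exists. The minimum cost $c(\nu)$ of a flow of value $\nu$ is non-negative, non-decreasing, and linear between consecutive integers. Hence $W\ge c(k-1/2)\ge c(k)/2$.

(b) An optimal flow for $A$ has a negative simple residual cycle in the network for $A\cup A'$. This cycle enters $r$ at most once, so it uses at most one of the added arcs. ∎

Throughout, a maximum over an empty set of ends is 0.

**LEMMA 2 (Triangle inequality).** *For every augmentation $F$ from $t$ and every $A\subseteq V-r$,*
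$$Cost_w(t,A)\le w(F)+\max_{s\text{ an end of }F}Cost_w(s,A).$$

**PROOF.** Assume that $F$ is non-trivial, and work in the network for $A$. For a potential $\pi$ on its nodes, let
$$\mathrm{pen}(\pi)=\sum_{\text{arcs }xy}\big(\pi(x)-\pi(y)-w(xy)\big)_+ .$$
By flow duality, for every $v\ne r$,
$$Cost_w(v,A)=\sup\{k\pi(v^+)-\mathrm{pen}(\pi):\pi(r)=0\}.$$

Fix $\pi$ with $\pi(r)=0$. Let $\theta$ be the largest of 0 and the values $\pi(s^+)$ at the ends $s$ of $F$. Put $\pi'=\min(\pi,\theta)$ and $\pi''=\max(\pi,\theta)$.

A positive drop of $\pi$ along an arc is the sum of non-negative drops of $\pi'$ and $\pi''$. On the other arcs, none of the three potentials drops. Since $(a+b-c)_+\ge(a-c)_++(b-c)_+$ for $a,b,c\ge0$, we get
$$\mathrm{pen}(\pi)\ge\mathrm{pen}(\pi')+\mathrm{pen}(\pi'').$$

The augmentation $F$ gives $k$ arc-disjoint paths from $t^+$ to nodes where $\pi''=\theta$. Thus $\mathrm{pen}(\pi'')\ge k(\pi(t^+)-\theta)-w(F)$, and
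$$k\pi(t^+)-\mathrm{pen}(\pi)\le w(F)+k\theta-\mathrm{pen}(\pi').$$
If $\theta=0$, the right side is at most $w(F)$. Otherwise $\theta=\pi'(s^+)$ for some end $s$, and the right side is at most $w(F)+Cost_w(s,A)$. ∎

The maximum cannot be replaced by the average. For $k=2$, take a path $r,s_1,t,s_2$ of weight 0, a second $s_1$–$r$ path of weight 0, and an edge $s_2r$ of weight 1. Then $t$ reaches $s_1$ and $s_2$ for free. Their costs to the root are 0 and 1, while the cost of $t$ is 1.

**THEOREM 3 (Chuzhoy and Khanna [8]; see also [7]).** *Let $H$ be a graph with non-negative edge weights $w$, in which every vertex of a set $R$ has $k$ internally vertex-disjoint paths to $r$. With augmentation costs computed in $H$,*
$$\sum_{t\in R}Cost_w(t,R-t)\le8k\cdot w(H).$$

## 3 Buy-at-Bulk via Labels

In this section we describe LABEL-GREEDY. Its labels will also bound the cost of RANDOM-INFLATED-GREEDY.

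Assume for now that the demands are positive integers with total at least 2. Write $d(X)=\sum_{t\in X}d_t$. For $0\le j\le J=\lfloor\log d(T)\rfloor$, let
$$u_j=d(T)/2^{j+1},\qquad w_j(e)=f_e(u_j)/u_j,\qquad Cost_j=Cost_{w_j}.$$
Sub-additivity gives $w_0\le w_1\le\dots\le w_J$. We also have $f_e(x)\le(1+x/u)f_e(u)$ for all $x\geq 0$ and $u>0$. Applying this in both directions, and using monotonicity, gives
$$f_e(x)\le(u_j+x)\,w_j(e)\qquad\text{and}\qquad\min\{u_j,x\}\,w_j(e)\le2f_e(x).\tag{1}$$

Draw terminals $a_1,a_2,\dots$ independently, with probabilities proportional to demand. For $0\le j<J$, let $S_j=\{a_n:2^j\le n<2^{j+1}\}$. Put $S_{-1}=\emptyset$ and $\lambda_{-1}\equiv0$. For $0\le j\le J$ and every $t\in T$, define the *label*
$$\lambda_j(t)=\min_F\Big[w_j(F)+\max\{\lambda_{j-1}(s):s=t\text{ or }s\text{ is an end of }F\}\Big],$$
where $F$ ranges over the augmentations from $t$ to $S_{j-1}$. Let $F_j(t)$ attain the minimum. It can be found by trying each possible value of the maximum and solving a min-cost flow problem. Note that
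$$\lambda_j(t)-\lambda_{j-1}(t)\ge w_j(F_j(t))\ge0.\tag{2}$$
The *phase* $j(t)$ of a terminal is the least $j<J$ with $t\in S_j$, or $J$ if there is none.

> **LABEL-GREEDY:**
> Process the terminals in order of phase. For a terminal $t$ of phase $j$:
> 1. Add the edges of $F_j(t)$ to the network. Give each newly added edge $e$ the length $\ell(e)=w_j(e)$.
> 2. Route $t$ along $k$ disjoint paths to $r$ of minimum total length in the current network.

Let $\Lambda=\sum_td_t\lambda_J(t)$. Our main technical lemma is proved in Section 5.

**LEMMA 4.** $\mathbb E[\Lambda]=O(k^8J\log(J+1))\cdot\mathrm{OPT}$.

**THEOREM 5.** *There is a randomized $O(k^8\log(hD)\log\log h)$-approximation for non-uniform* SS-$k$-BUY-AT-BULK*, where $D$ is the ratio of the largest demand to the smallest. For unit demands, the ratio $O(k^8\log h\log\log h)$ is achieved online when $h$ is known and the terminals arrive in uniformly random order.*

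**PROOF.** We first show that LABEL-GREEDY has expected cost at most $2\mathbb E[\Lambda]$.

Let $t$ have phase $j$. The ends of $F_j(t)$ have smaller phases, and each edge $e$ of $F_j(t)$ has length at most $w_j(e)$. Apply Lemma 2 in the current network with $A=\emptyset$. By induction on the phase, the paths in Step 2 exist and have total length at most $\lambda_j(t)$.

Now apply the first inequality of (1) to each edge, using the phase in which it was added. The cost of the routing is at most
$$\Lambda+\sum_tu_{j(t)}\,w_{j(t)}\big(F_{j(t)}(t)\big).$$
Condition on $S_0,\dots,S_{j-1}$, which determine $F_j(t)$. Then $j(t)=j$ with probability at most $d_t/u_j$. For $j<J$ this is a union bound over $2^j$ draws, and for $j=J$ it holds because $u_J<1$. The expectation of the last sum is therefore at most $\mathbb E\sum_{t,j}d_tw_j(F_j(t))$, which is at most $\mathbb E[\Lambda]$ by (2).

For arbitrary demands, split the terminals into at most $1+\log D/\log h$ groups, each with demands within a factor $h$ of one another. In each group, round the demands up to multiples of the smallest one, and take that as the unit. The group now has total demand at most $h^2$ and optimum at most $2\,\mathrm{OPT}$. Run LABEL-GREEDY on each group; a singleton group can be solved exactly. By sub-additivity, the combined routing costs at most the sum of the separate costs. Lemma 4 gives the stated ratio.

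For the online claim, generate the draws from the arrivals. The next draw repeats each terminal seen so far with probability $1/h$, and otherwise is the next arrival. These draws are independent and uniform. When $t$ arrives, its phase and all the sets $S_j$ of earlier phases are known, so both steps can be carried out immediately. ∎

### 3.1 Overview of the Analysis of the Labels

In phase $j$, about one unit of demand in $u_j$ has been sampled. A label can grow for two reasons. The terminal may be far from all sampled terminals; we charge this growth to OPT using Theorem 3. Alternatively, it may have cheap augmentations, but only ones that use terminals with higher labels.

To handle the second case, fix a threshold $\rho$, and let $B$ be the set of terminals whose final label exceeds $\rho$. Informally, a terminal that is pushed past $\rho$ in this way has much more high-label demand than low-label demand around it. The covering lemma shows that such terminals, taken over all phases, make up only a small fraction of $B$. Summing over thresholds bounds their growth by a small fraction of the final sum of labels, and that term can be absorbed. The factor $\log\log h$ arises because there are $O(\log J)$ relevant scales for an increment relative to the label itself.

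## 4 Inflated Greedy

In this section all demands are 1 and all $f_e$ are concave. A non-decreasing sub-additive function is within a factor 2 of its least concave majorant. General costs can therefore be handled by running the algorithm on these majorants.

> **RANDOM-INFLATED-GREEDY** [3, 6]:
> 1. Let $t_1,\dots,t_h$ be a uniformly random ordering of $T$.
> 2. For $i=1,\dots,h$, add $h/i$ units of flow to each of $k$ disjoint $t_i$–$r$ paths, chosen to minimize the increase in $\sum_ef_e(x_e)$.

**THEOREM 6.** *For unit demands and concave costs, the expected inflated cost of* RANDOM-INFLATED-GREEDY *is $O(k^8\log^2h\log\log h)\cdot\mathrm{OPT}$.*

**PROOF.** Generate the ordering from the first appearances in $a_1,a_2,\dots$. With $x$ denoting the flow before step $i$, put
$$p_i(e)=\frac{f_e(x_e+h/i)-f_e(x_e)}{h/i},\qquad c_i(t)=Cost_{p_i}(t,\emptyset).$$
Step $i$ costs $(h/i)\,c_i(t_i)$. Concavity has two consequences.

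- If $i<2^{j+1}$, then $h/i>u_j$, and so $p_i\le w_j$.
- If $i'<i$, then $p_i\le p_{i'}$ on the edges used in step $i'$. Hence $c_i(t_{i'})\le c_{i'}(t_{i'})$.

We claim that $c_i(t)\le\lambda_j(t)$ for all $t$, whenever $i<2^{j+1}$ and $S_0\cup\dots\cup S_{j-1}\subseteq\{t_1,\dots,t_{i-1}\}$.

The proof is by induction on $j$. Each end $s$ of $F_j(t)$ equals $t_{i'}$ for some $i'<i$, and has a phase $j'<j$. The pair $(i',j')$ satisfies the hypothesis of the claim, so
$$c_i(s)\le c_{i'}(s)\le\lambda_{j'}(s)\le\lambda_{j-1}(s).$$
Lemma 2, applied to $F_j(t)$ with weights $p_i\le w_j$, now gives $c_i(t)\le\lambda_j(t)$. This also covers $j=0$, where there are no ends.

The hypothesis holds for $j=\lfloor\log i\rfloor$, because the sets $S_0,\dots,S_{j-1}$ come from the first $2^j-1\le i-1$ draws. Hence $\sum_tc_i(t)\le\Lambda$ for every $i$. Given the first $i-1$ steps, $t_i$ is uniform among the remaining $h-i+1$ terminals. The expected inflated cost is thus at most
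$$\sum_{i=1}^h\frac{h}{i(h-i+1)}\,\mathbb E[\Lambda]\le2(1+\ln h)\,\mathbb E[\Lambda],$$
and Lemma 4 completes the proof. ∎

### 4.1 A Lower Bound

**THEOREM 7.** *For every $k\ge1$ and infinitely many $h$, there is an instance with unit demands and concave costs on which the expected inflated cost is $\Omega(\log^2h/\log\log h)\cdot\mathrm{OPT}$.*

**PROOF.** First let $k=1$. Let $L$ be a large integer, $b=L^3$ and $h=b^L$. Take a complete $b$-ary tree of depth $L$ rooted at $r$, and build the instance as follows.

- The edge above a node of depth $a$ has fixed cost $h/(Lb^a)$ for any positive flow.
- Each leaf is joined to its own terminal by a *pendant* edge of cost $(4\ln b)x$.
- Each terminal has a *direct* edge to $r$ of cost $g(x)=x(1+\ln(bh/x))$ for $0<x\le bh$, and constant beyond that.

Note that $g'(x)=\ln(bh/x)$. Routing in the tree shows that $\mathrm{OPT}\le h(1+4\ln b)$.

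The *load* of a tree node is the sum of $h/i$ over the terminals $t_i$ below it. A node $v$ is *clean* if every node $u$ on the tree path from $r$ to $v$ has load at most $bh/b^{\mathrm{depth}(u)}$. The root is clean, since its load is at most $h(1+\ln h)<bh$.

We claim that no edge between two clean nodes is ever used. Suppose that $t_i$ is the first terminal to use one. Let $u$ be the highest tree node on its path, and let $a$ be the depth of $u$. Then $u$ is clean, and the path contains a previously unused edge from $u$ to a clean child. That edge costs $i/(Lb^{a+1})$ per unit of flow. The direct edge of $t_i$ costs at most $1+\ln(bi)\le L^2$ per unit. The greedy choice therefore implies $i\le b^{a+2}$, so the direct edge costs at most $1+(a+3)\ln b$ per unit.

The chosen path pays $4\ln b$ per unit on its first edge. If $a>0$, it ends with the direct edge of a terminal below $u$. The edge above $u$ is unused, so all flow on this direct edge originates below $u$, and totals at most $bh/b^a$. This edge thus costs at least $g'(bh/b^a)=a\ln b$ per unit. For every $a\geq 0$, then, the path costs at least $(a+4)\ln b$ per unit. This contradicts the greedy choice and proves the claim.

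Now let $b^a\le i<b^{a+1}$. If the depth-$a$ ancestor of $t_i$ is clean, the claim and the same estimate show that $t_i$ pays at least $a\ln b\ge\ln i-\ln b$ per unit.

Condition on the identity of $t_i$, and consider its ancestor of depth $a'\le a$. Terminal $t_i$ contributes at most $h/b^{a'}$ to the load of this node. The others contribute at most $(1+\ln h)h/b^{a'}$ in expectation. By Markov's inequality and a union bound, the depth-$a$ ancestor fails to be clean with probability at most $L(1+\ln h)/(b-1)\le1/2$. The expected inflated cost is therefore at least
$$\frac12\sum_{i=1}^h\frac hi(\ln i-\ln b)=\Omega(h\log^2h).$$
Since $\ln b=\Theta(\log\log h)$, this proves the case $k=1$.

For larger $k$, add $k-1$ vertices, each joined to $r$ and to every terminal by edges of cost 0. The bound on OPT still holds. Among any $k$ disjoint paths, one avoids the new vertices. A greedy step therefore consists of a cheapest path in the original graph and $k-1$ paths of marginal cost 0. Pendant and direct edges always have positive marginal cost, so these $k-1$ paths use no original edge. On the original edges, the algorithm runs exactly as it does for $k=1$. ∎

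## 5 Bounding the Labels

We return to the setting of Section 3 and prove Lemma 4.

### 5.1 Robust Augmentation Costs

For $U\subseteq T$ and $N>0$, define
$$Cost_j^N(t,U)=\max\{Cost_j(t,U\setminus X):X\subseteq T,\ d(X)\le N\}.$$
This is the augmentation cost after an adversary forbids ends of total demand at most $N$. Forbidden terminals may still be interior vertices of the paths. If $t\in U$ and the value is positive, then every maximizing set $X$ contains $t$.

**PROPOSITION 8.** *Suppose that each $t\in L\subseteq T$ has a set $X_t\ni t$ with $d(X_t)\le N$. There is a random set $R\subseteq L$ such that $X_t\cap R=\{t\}$ for all $t\in R$, and $d_t/(4N)\le\Pr[t\in R]\le d_t/(2N)$ for all $t\in L$.*

**PROOF.** Mark each $t\in L$ independently with probability $d_t/(2N)$. Keep a marked $t$ if no other member of $X_t$ is marked. This has probability at least $1/2$. ∎

**LEMMA 9.** *If $N\ge u_j$, then $\sum_td_t\,Cost_j^N(t,T)\le64k\,(N/u_j)\cdot\mathrm{OPT}$.*

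**PROOF.** Apply Proposition 8 to the terminals whose term is positive, using their maximizing sets $X_t$. Fix an optimal routing, with edge flows $x^*_e$, and let $H$ be the union of its paths for the terminals of $R$. For $t\in R$ we have $R-t\subseteq T\setminus X_t$. Theorem 3 therefore gives
$$\sum_{t\in R}Cost_j^N(t,T)\le8k\,w_j(H).$$
An edge $e$ lies in $H$ with probability at most $\min\{1,x_e^*/u_j\}$. By (1), $\mathbb E[w_j(H)]\le2\,\mathrm{OPT}/u_j$. Take expectations and use $\Pr[t\in R]\ge d_t/(4N)$. ∎

For $1\le j\le J$, define
$$N_j=8ku_j,\qquad\alpha_j(t,U)=\max_{i\ge1}\,i^{-5}\,Cost_j^{iN_j}(t,U),\qquad C=\sum_{i\ge1}i^52^{1-i},$$
where $i$ ranges over the integers. The maximum is attained, since all the costs are at most $Cost_j(t,\emptyset)$. The quantity $\alpha_j(t,U)$ does not increase as $U$ grows.

**LEMMA 10.** *For fixed $t\in T$ and $U\subseteq T$, we have $\mathbb E[Cost_j(t,U\cap S_{j-1})]\le C\,\alpha_j(t,U)$.*

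**PROOF.** It suffices to show that for each $i\ge1$,
$$\Pr\big[Cost_j(t,U\cap S_{j-1})>Cost_j^{iN_j}(t,U)\big]\le2^{-i}.$$
Among the $2^{j-1}$ draws that form $S_{j-1}$, take $i$ disjoint groups of $n=\lfloor2^{j-1}/i\rfloor$ draws each; possibly $n=0$. Let $S$ be the set drawn by one group. Let $X$ consist of those $s\in U$ whose addition to $U\cap S$ lowers the augmentation cost of $t$. By Proposition 1(b),
$$Cost_j(t,U\cap S)=Cost_j(t,U\setminus X).$$

The probability that one more draw lowers the cost is $\mathbb E[d(X)]/d(T)$. An optimal augmentation has at most $k$ ends. So among any $n+1$ draws, there are at most $k$ whose individual removal raises the cost. By symmetry,
$$\mathbb E[d(X)]\le\frac{k\,d(T)}{n+1}\le4kiu_j=\frac{iN_j}2.$$
Each group thus has $d(X)\le iN_j$ with probability at least $1/2$, independently of the other groups. One such group is enough. ∎

### 5.2 A Covering Lemma

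Put $\delta=1/(384k^2)$. In the next lemma, $B$ should be thought of as the terminals whose labels eventually pass some threshold. The set $L_j$ consists of some of those that pass it in phase $j$.

**LEMMA 11.** *Let $\Delta>0$ and $m\ge5000k^4$, and let $M_1,\dots,M_J>0$ satisfy $M_{j+1}=M_j/2$. Let $L_1,\dots,L_J$ be disjoint subsets of $B\subseteq T$, and put $U_j=(T\setminus B)\cup L_j\cup\dots\cup L_J$. Suppose that for each $j$, every $t\in L_j$ satisfies*
$$Cost_j^{M_j}(t,U_j)\ge\Delta\qquad\text{and}\qquad Cost_j^{mM_j}(t,T)\le\delta\Delta.$$
*Then $\sum_jd(L_j)\le(25000k^4/m)\,d(B)$.*

**PROOF.** We choose well-separated representatives from the sets $L_j$, and bound their number using the duals of packing programs. Put $\gamma=\Delta/(48k^2)$, so that $\delta\Delta=\gamma/8$.

*Step 1: Representatives.* For $t\in L_j$, fix a set $X_t$ with $d(X_t)\le M_j$ and $Cost_j(t,U_j\setminus X_t)\ge\Delta$. Necessarily $t\in X_t$.

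For $j=1,\dots,J$ in turn, obtain $L'_j$ from $L_j$ by deleting every set $X_s$ with $s\in R_1\cup\dots\cup R_{j-1}$. By Proposition 8, choose $R_j\subseteq L_j'$ such that $|R_j|\ge d(L'_j)/(4M_j)$ and $X_t\cap R_j=\{t\}$ for all $t\in R_j$.

Let $\Psi=\sum_jM_j|R_j|$. Let $B'$ be the union of $B$ and the sets $X_t$ for $t\in\bigcup_jR_j$. These sets $X_t$ have total demand at most $\Psi$, and the $L_j$ are disjoint. Hence
$$\sum_jd(L_j)\le5\Psi,\qquad d(B')\le d(B)+\Psi.\tag{3}$$
Define the decreasing sets $W_j=(T\setminus B')\cup R_j\cup\dots\cup R_J$. For $t\in R_j$ we have $W_j-t\subseteq U_j\setminus X_t$, and so
$$Cost_j(t,W_j-t)\ge\Delta.\tag{4}$$

*Step 2: Packing programs.* Put $q_j=12k^2/(mM_j)$, so that $q_{j+1}=2q_j$. Let $\mathcal P_j$ be the set of paths in $G-r$ that start in $B'$ and end in $W_j$, including one-vertex paths. We use the following linear program and its dual. All variables are non-negative, and $z(P)$ sums over all vertices of $P$.

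**Primal-Pack**$(j)$:
$$\begin{aligned}
\max\ &\sum_{P\in\mathcal P_j}\big(1-w_j(P)/\gamma\big)x_P\\
&\sum_{P\text{ starts at }s}x_P\le q_jd_s&&(\forall s\in B')\\
&\sum_{P\ni v}x_P\le1&&(\forall v\ne r)
\end{aligned}$$

**Dual-Pack**$(j)$:
$$\begin{aligned}
\min\ &q_j\sum_{s\in B'}d_sy_s+\sum_{v\ne r}z_v\\
&y_s+z(P)+w_j(P)/\gamma\ge1&&(\forall s\in B',\ P\in\mathcal P_j\text{ starting at }s)
\end{aligned}$$

Let $\Phi_j$ be the optimal value, and put $\Phi_{J+1}=0$. Fix optimal solutions, and let $\zeta_j$ be the value of $\sum_vz_v$ in the $j$th dual solution.

That solution is also feasible for **Dual-Pack**$(j+1)$, since $\mathcal P_{j+1}\subseteq\mathcal P_j$ and $w_{j+1}\ge w_j$. Hence $\Phi_{j+1}\le2\Phi_j-\zeta_j$. This also holds for $j=J$, as $\zeta_J\le\Phi_J$. Divide by $2q_j$ and sum over $j$ to obtain
$$\sum_j\zeta_j/q_j\le2\Phi_1/q_1\le2\,d(B').\tag{5}$$

We will show that for every $j$,
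$$|R_j|\le98k^2\zeta_j.\tag{6}$$
Together with (3) and (5), this gives $\Psi\le(2352k^4/m)(d(B)+\Psi)$. By the assumption on $m$, it follows that $\Psi\le(4704k^4/m)\,d(B)$, and (3) then proves the lemma.

For the rest of the proof fix $j$, with its optimal solutions $x$ and $(y,z)$. Call $s\in B'$ *full* if its constraint of capacity $q_jd_s$ is tight. By complementary slackness, $y_s=0$ when $s$ is not full, and $w_j(P)\le\gamma$ whenever $x_P>0$.

*Step 3: A random cut.* Let $\phi(v)$ be the minimum of $z(P)+w_j(P)/\gamma$ over the paths $P$ in $G-r$ from $v$ to $W_j$. Then $\phi(t)=z_t$ for $t\in W_j$, and $\phi(s)\ge1$ for each non-full $s\in B'$. Choose $\theta$ uniformly from $(0,1)$, and put
$$Z=\{v\ne r:\phi(v)-z_v\le\theta<\phi(v)\}.$$
Clearly $\mathbb E|Z|\le\zeta_j$.

Consider a path $P$ in $G-r$ from some $t\in R_j$ to a non-full $s\in B'$. We claim that it misses $Z$ with probability at most $w_j(P)/\gamma$. Let $v$ be its first vertex with $\phi(v)>\theta$. If $v\notin Z$, then $v\ne t$, and the preceding vertex $u$ satisfies
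$$\phi(u)\le\theta<\phi(v)-z_v\le\phi(u)+w_j(uv)/\gamma.$$
So $\theta$ lies in a fixed union of intervals of total length at most $w_j(P)/\gamma$, as claimed.

For each $t\in R_j$ we now build, independently of $\theta$, a list of augmentations from $t$ to $T-t$. Each has weight at most $\gamma/8$. At each stage we forbid $t$, and every terminal $s$ that is already an end of $d_s$ members of the list. When the list has $n$ members, the forbidden demand is at most $M_j+kn$. As long as this is at most $mM_j$, the second hypothesis supplies another augmentation. We obtain a list of
$$n\ge mM_j/(2k)=6k/q_j$$
augmentations, in which each terminal $s$ is an end at most $d_s$ times.

Call a path in this list *lost* if it ends at a non-full terminal of $B'$ and misses $Z$. By the claim, the expected number of lost paths is at most $n/8$. Call $t$ *good* if $t\notin Z$ and at most $n/4$ of its paths are lost. By Markov's inequality, the set $\Gamma$ of good terminals satisfies
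$$\mathbb E|\Gamma|\ge|R_j|/2-\zeta_j.\tag{7}$$

*Step 4: Each good $t$ has an augmentation $F_t$ to $(Z\cup W_j)-t$ of weight at most $3k\gamma$.* Send $1/n$ units of flow along each path in the list of $t$ that is not lost.

- If the path meets $Z$, stop at its first vertex in $Z$.
- Otherwise, if it ends at $r$ or in $T\setminus B'$, stop at its end.
- Otherwise it ends at a full terminal $s$. Continue along the paths $P\in\mathcal P_j$ that start at $s$, splitting the flow in the proportions $x_P/(q_jd_s)$.

At most $d_s/n$ units are continued from $s$. So a path $P\in\mathcal P_j$ carries at most $x_P/(nq_j)\le x_P/(6k)$. The continuations therefore add load at most $1/(6k)$ to each vertex, and hence to each edge.

Discard the flow whose continuation contains $t$. What remains is a flow from $t$ to $((Z\cup W_j)-t)\cup\{r\}$ of value at least
$$k-\frac14-\frac1{6k}\ \ge\ \Big(k-\frac12\Big)\Big(1+\frac1{6k}\Big).$$
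Its cost is at most $\gamma/8+k\gamma$. Its load is at most $1+1/(6k)$ on each edge and on each vertex other than $t$ and $r$. Scale it down by $1+1/(6k)$ and apply Proposition 1(a) to obtain $F_t$.

*Step 5: Counting good terminals.* Each $F_t$ has at most $k$ ends, and a digraph with out-degrees at most $k$ can be colored with $2k+1$ colors. So there is a set $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\ge|\Gamma|/(3k)$ such that no $F_t$ with $t\in\Gamma'$ has an end in $\Gamma'$.

Form a graph $H$ from the union of these $F_t$, with weights $w_j$. Add a new edge to $r$ of weight $\Delta$ from each vertex of $Z$, and one of weight 0 from each vertex of $W_j\setminus\Gamma'$. (The new edges may be subdivided to avoid parallel edges.) Every $t\in\Gamma'$ has $k$ disjoint paths to $r$ in $H$.

Every augmentation in $H$ from $t\in\Gamma'$ to $\Gamma'-t$ has weight at least $\Delta$. This is clear if it uses a new edge of weight $\Delta$. Otherwise, removing its new edges leaves an augmentation in $G$ from $t$ to $W_j-t$, and (4) applies. Theorem 3 now gives
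$$\Delta|\Gamma'|\le8k\big(3k\gamma|\Gamma'|+\Delta|Z|\big)=\tfrac12\Delta|\Gamma'|+8k\Delta|Z|.$$
Thus $|\Gamma'|\le16k|Z|$ and $|\Gamma|\le48k^2|Z|$. Taking expectations and using (7) proves (6). ∎

### 5.3 Proof of Lemma 4

We dominate the labels by numbers $Y_j(t)$ whose increments are easier to classify. Let $Y_0=\lambda_0$. Given $Y_{j-1}$, put
$$T_j(\rho)=\{s\in T:Y_{j-1}(s)\le\rho\}.$$
Let $\Delta_j(t)$ be the least $\Delta\ge0$ such that
$$\alpha_j\big(t,T_j(Y_{j-1}(t)+\Delta)\big)\le\Delta.$$
It exists because the left side is a bounded, non-increasing, right-continuous function of $\Delta$. With $\rho=Y_{j-1}(t)+\Delta_j(t)$, set
$$Y_j(t)=\rho+Cost_j\big(t,T_j(\rho)\cap S_{j-1}\big).$$
The augmentation used here is a candidate in the definition of $\lambda_j(t)$. By induction, $\lambda_j\le Y_j$. It therefore suffices to bound the expectation of $\bar Y=\sum_td_tY_J(t)$, which is finite.

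An optimal routing has edge flows $x_e^*\le d(T)=2u_0$. By (1),
$$\sum_td_tY_0(t)\le\sum_ex_e^*w_0(e)\le4\,\mathrm{OPT}.$$
The function $Y_{j-1}$ is independent of $S_{j-1}$, and it determines $\Delta_j$. Lemma 10 thus gives
$$\mathbb E[\bar Y]\le4\,\mathrm{OPT}+(1+C)\,\mathbb E\sum_{j=1}^J\sum_td_t\Delta_j(t).\tag{8}$$

We bound the double sum for every outcome of the draws. Put
$$\eta=\frac1{4(1+C)},\qquad K=\frac{2J}\eta+1,\qquad m=\frac{10^5k^4(\log K+3)}\eta .$$
Note that $m=O(k^4\log(J+1))$. We divide the pairs $(t,j)$ into three kinds.

*Small pairs.* A pair is *small* if $\Delta_j(t)\le(\eta/J)\,Y_{j-1}(t)$. Small pairs contribute at most $\eta\bar Y$ in total.

To each remaining pair we assign a *type* $(\sigma,a,i)$. Let $\sigma$ be the integer power of 2 with $\sigma<\Delta_j(t)\le2\sigma$. Let $a\sigma$ be the least multiple of $\sigma$ that exceeds $Y_{j-1}(t)$. Since the pair is not small, $1\le a\le K$. Moreover,
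$$Y_{j-1}(t)<a\sigma\le Y_{j-1}(t)+\sigma<Y_j(t).\tag{9}$$
By the minimality of $\Delta_j(t)$,
$$\alpha_j(t,T_j(a\sigma))\ge\alpha_j\big(t,T_j(Y_{j-1}(t)+\sigma)\big)>\sigma.$$
So we can choose $i\ge1$ with
$$Cost_j^{iN_j}(t,T_j(a\sigma))\ge i^5\sigma.\tag{10}$$
Call the pair *far* if $Cost_j^{mi^3N_j}(t,T)>\delta i^5\sigma$, and *near* otherwise.

*Far pairs.* A far pair has $\Delta_j(t)\le2\sigma<2\delta^{-1}i^{-5}\,Cost_j^{mi^3N_j}(t,T)$. By Lemma 9, far pairs contribute at most
$$\sum_{j=1}^J\sum_{i\ge1}\frac2{\delta i^5}\cdot64k\cdot8kmi^3\cdot\mathrm{OPT}=O(k^4mJ)\cdot\mathrm{OPT}.$$

*Near pairs.* Fix a type $(\sigma,a,i)$. Let $L_j$ be the set of terminals $t$ for which $(t,j)$ is a near pair of this type. Let $B=\{s:Y_J(s)>a\sigma\}$.

The values $Y_j(t)$ are non-decreasing in $j$. So by (9), the $L_j$ are disjoint subsets of $B$, and
$$(T\setminus B)\cup L_j\cup\dots\cup L_J\subseteq T_j(a\sigma).$$
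By (10) and the definition of a near pair, Lemma 11 applies with $\Delta=i^5\sigma$, with $M_j=iN_j$, and with $mi^2$ in place of $m$. The near pairs of this type therefore contribute at most
$$2\sigma\sum_jd(L_j)\le\frac{50000k^4}{mi^2}\,\sigma\,d(B).$$

Now sum over all types, using $\sum_ii^{-2}\le2$. Near pairs contribute at most
$$\frac{10^5k^4}m\sum_sd_s\sum_\sigma\sigma\cdot\big|\{a:1\le a\le K,\ a\sigma<Y_J(s)\}\big|.$$
Write $y=Y_J(s)$. The inner sum is at most $\sum_{\sigma<y}\min\{y,K\sigma\}$. The terms with $\sigma\le y/K$ total at most $2y$. There are at most $\log K+1$ other terms, each at most $y$. So the inner sum is at most $(\log K+3)\,y$, and by the choice of $m$ the near pairs contribute at most $\eta\bar Y$.

Substituting the three bounds into (8) gives
$$\mathbb E[\bar Y]\le\tfrac12\,\mathbb E[\bar Y]+O(k^4mJ)\cdot\mathrm{OPT}.$$
Hence $\mathbb E[\Lambda]\le\mathbb E[\bar Y]=O(k^8J\log(J+1))\cdot\mathrm{OPT}$. ∎

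## References

[1] S. Antonakopoulos, C. Chekuri, B. Shepherd and L. Zhang. Buy-at-bulk network design with protection. *Mathematics of Operations Research*, 36(1):71–87, 2011.

[2] T. Chakraborty, J. Chuzhoy and S. Khanna. Network design for vertex connectivity. *Proc. of ACM STOC*, 2008.

[3] M. Charikar and A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. *Proc. of ACM STOC*, 176–182, 2005.

[4] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. *Proc. of ESA*, 41:1–41:21, 2024.

[5] C. Chekuri and R. Jain. A polylogarithmic approximation for buy-at-bulk network design with protection. *Proc. of ACM STOC*, 2026.

[6] C. Chekuri and N. Korula. Single-sink network design with vertex connectivity requirements. *Proc. of FSTTCS*, 2008.

[7] C. Chekuri and N. Korula. A graph reduction step preserving element-connectivity and applications. *Proc. of ICALP*, 2009. Full version: arXiv:0902.2795.

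[8] J. Chuzhoy and S. Khanna. Algorithms for single-source vertex connectivity. *Proc. of IEEE FOCS*, 2008.

[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 42(2):488–499, 1995.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25(4):569–590, 2001.

[11] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[12] A. Gupta, R. Krishnaswamy and R. Ravi. Tree embeddings for two-edge-connected network design. *Proc. of ACM-SIAM SODA*, 2010.

[13] A. Gupta, A. Kumar, M. Pál and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *JACM*, 54(3), 2007.

[14] A. Meyerson, K. Munagala and S. Plotkin. Cost-distance: Two metric network design. *Proc. of IEEE FOCS*, 2000.
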